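# No approximate objective adapts to the drift of every feasible set. Sharp limits of mean and covariance matrix estimation in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Summary:** A stochastic optimization problem with a drifting parameter is often solved by building an approximate objective from past data and then minimizing it over the feasible set. We show that if the first step ignores the feasible set, the method cannot adapt to the drift of the problem being solved. We consider the mean–standard deviation objective and $N\ge\ln n$ independent Gaussian returns in $\mathbb R^n$, where either the mean or the covariance matrix drifts. In worst-case accuracy, every such method is matched by one rolling window of fixed length, for all drift profiles at once and up to a factor independent of $n$ and $N$. The smallest possible loss relative to the best window has order $(N/\ln n)^{1/4}$, whereas a rule that sees the feasible set loses at most a logarithmic factor. For a bounded Gaussian mean with identity covariance matrix, we also quantify three ways around this obstruction: serving finitely many portfolios, reporting several estimates, and averaging the error over time.

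*AMS 2020 subject classification:* Primary: 62C20, 62G05; Secondary: 90C15, 91G10

*Key words and phrases:* Adaptive estimation, local time homogeneity, stochastic optimization, plug-in rule, Value-at-Risk, circuit imbalance

## 1 Introduction

Let $r_1,\dots,r_N\in\mathbb R^n$, $n\ge2$, be independent returns whose means and covariance matrices $\theta_t=(\rho_t,Q_t)$ depend on time. A decision $z=(x,y)$ consists of risky holdings $x\in\mathbb R^n$ and cash $y\in\mathbb R$. For a fixed $\kappa>0$, its cost at date $t$ is

$$f_t(z)=f(z,\theta_t)=\kappa\sqrt{x^\top Q_tx}-\rho_t^\top x-y. \tag{1.1}$$

For Gaussian returns this is a Value-at-Risk. Given a compact set $X\subset\mathbb R^{n+1}$, we wish to solve

$$\mathcal P(X):\qquad \min_{z\in X} f_{N+1}(z). \tag{1.2}$$

Guigues [Gui08], extending the univariate method of [MS04], searches for the longest past interval $I$ on which $\theta_t$ is nearly constant. He estimates $\theta_{N+1}$ on $I$ and substitutes the estimate into (1.2). The estimation error is of order $\sqrt{\ln n/|I|}$, up to a logarithm of $|I|$, and one estimate serves every feasible set.

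This interval is dictated by the entry of $\theta_t$ that moves fastest. A particular problem may be stable for much longer. For example, a shock that raises the cost of all decisions in $X$ equally does not change $\mathcal P(X)$. Later methods therefore choose the window by comparing losses for the problem at hand [MU23, HW23, LLW26]. Like [MS04], they follow the principle of [Lep90]. They must be run again for each problem, which leads to the following question.

*Can one estimate, or one approximate objective of any kind, adapt to the drift of each problem in which it is later used?*

Several results suggest a positive answer. Nonparametric estimators can often be substituted into many functionals without loss [BR03]. Under integrated quadratic loss, one estimator of a vector-valued signal is sharply adaptive for all linear combinations of its components [Mat22]. One online forecast can give all downstream users small regret against constant decisions [KPST23]. In stationary and well-specified parametric models, estimating first is asymptotically at least as good as fitting the decision directly [ELZZ23]. On the negative side, [HHL26] shows that nonnegative weighting rules can fail to exploit high-order smoothness, but this concerns a restricted class of rules.

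We prove that the answer is negative in a strong sense. In two Gaussian models, one with a drifting mean and one with a drifting covariance matrix, **every approximate objective is matched in worst-case accuracy, up to a constant, by a window whose length does not depend on the data** (Theorem 3.1). This includes plug-in rules, reweighted sample averages, robust counterparts and Bayesian rules, provided they are built without knowledge of $X$.

We then study the estimation of a bounded Gaussian mean with identity covariance matrix.

- For a fixed family $\mathcal A$ of portfolios, the price of simultaneous adaptation is asymptotically $\chi(\mathcal A)\sqrt{2\ln N}$. Here $\chi(\mathcal A)$ is a condition number from linear programming, and it is finite only for finite families (Theorem 4.1).
- If a fixed number $L$ of estimates may be reported, the price for all portfolios has order $N^{1/(2L+2)}$ (Theorem 4.2).
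- For squared errors summed over an interval of homogeneity, the optimal order is $n\ln(eN/n^2)$ when $n\le\sqrt N$. For larger $n$, a fixed window is again optimal (Theorem 4.3).

To our knowledge these results are new. Section 2 fixes the criteria, Section 3 treats decisions and Section 4 treats estimation. Examples follow in Section 5, and the appendix contains all proofs.

## 2 How to measure the accuracy of an approximate problem

### 2.1 Definition of the accuracy and of the drift

In Sections 2 and 3 we assume $N\ge\ln n$ and $r_t\sim\mathcal N(\rho_t,Q_t)$. We work in either of two models, whose conditions hold for $1\le t\le N+1$:

- **(M)** $Q_t=I_n$ and $\|\rho_t\|_\infty\le1$;
- **(V)** $\rho_t=0$ and the diagonal entries of $Q_t$ are at most $1$.

Our lower bounds extend to any model containing one of these. The letters $c,c',C$ denote positive constants that depend at most on $\kappa$.

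An *approximate objective* is a lower semicontinuous function $\hat f:\mathbb R^{n+1}\to\mathbb R$ computed from $r_1,\dots,r_N$, possibly with independent randomization. It may depend on $n$, $N$, $\kappa$ and the model, but not on $X$. As in [Gui08], any solution of the approximate problem may be used. Its accuracy is thus

$$\epsilon(\hat f,X)=\sup\Big\{f_{N+1}(\hat z)-\min_Xf_{N+1}\ :\ \hat z\in\operatorname*{argmin}_X\hat f\Big\}.$$

Let $d(X)$ be the largest value of $\|x-x'\|_1$ over $(x,y),(x',y')\in X$. We consider sets with $d(X)>0$, and define

$$|\varphi|_X=\frac{\max_X\varphi-\min_X\varphi}{d(X)},\qquad \Delta_X(k)=\max_{1\le j\le k}|f_{N+1-j}-f_{N+1}|_X .$$

The *drift* $\Delta_X(k)$ measures how much the cost differences within $X$ have changed over the last $k$ dates.

A *profile* is a nondecreasing map $\omega:\{1,\dots,N\}\to[0,1]$. The worst-case accuracy for this profile is

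$$\mathcal R(\hat f,\omega)=\sup\Big\{\frac{\mathbb E\,\epsilon(\hat f,X)}{d(X)}\ :\ X\text{ and }(\theta_t)\text{ such that }\Delta_X\le\omega\Big\}. \tag{2.1}$$

We assume that each $\hat f(z)$ is measurable, and use outer expectations where necessary. The profile $\omega=0$ describes problems whose cost differences have never changed.

### 2.2 Control of the accuracy by a window

Put $F(z,r)=\kappa\|x\|_2-x^\top r-y$ in model (M), and $F(z,r)=\kappa\sqrt{\pi/2}\,|x^\top r|-y$ in model (V). Then $\mathbb EF(z,r_t)=f_t(z)$. The window of length $k$ gives the approximate objective

$$\hat f_k(z)=\frac1k\sum_{j=1}^kF(z,r_{N+1-j}).$$

**Proposition 2.1** *For every $1\le k\le N$ and every profile, $\mathcal R(\hat f_k,\omega)\le\omega(k)+C\sqrt{\ln n/k}$.*

If $\omega$ were known, we could therefore attain, up to a constant,

$$\phi(\omega)=\min_{1\le k\le N}\Big(\omega(k)+\sqrt{\ln n/k}\Big).$$

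Knowing $X$ is almost as useful as knowing $\omega$. Let $K=\max(1,4\kappa\sqrt{\pi/2})$ and $\tau_k=K\sqrt{2\ln(2nN^3)/k}$. Let $\hat k(X)$ be the largest $k\le N$ such that $|\hat f_k-\hat f_j|_X\le4\tau_j$ for all $j\le k$.

**Proposition 2.2** *For every $X$ and every sequence $(\theta_t)$ in the model,*

$$\frac{\mathbb E\,\epsilon(\hat f_{\hat k(X)},X)}{d(X)}\le C\min_{1\le k\le N}\Big(\Delta_X(k)+\sqrt{\ln(nN)/k}\Big).$$

Both propositions are versions of known results [Lep90, MU23, HW23]. They serve as benchmarks.

## 3 Accuracy of the approximate problem

### 3.1 Arbitrary approximate objectives

**Theorem 3.1** *Consider model (M) or (V), with $N\ge\ln n$. For every approximate objective $\hat f$ there is a deterministic $k\in\{1,\dots,N\}$ such that, for all profiles $\omega$,*

$$\mathcal R(\hat f,\omega)\ \ge\ c\Big(\omega(k)+\sqrt{\ln n/k}\Big)\ \ge\ c'\,\mathcal R(\hat f_k,\omega). \tag{3.1}$$

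The integer $k$ does not depend on $\omega$. The theorem therefore describes, up to constants, all the optimal trade-offs between profiles: they are those of the fixed windows.

**Corollary 3.2** *Under the same assumptions, put $T=N/\ln n$.*

*(i) We have*

$$cT^{1/4}\le\inf_{\hat f}\sup_\omega\frac{\mathcal R(\hat f,\omega)}{\phi(\omega)}\le CT^{1/4}.$$

*The upper bound is attained by the window of length $\lceil\sqrt{N\ln n}\,\rceil$.*

*(ii) Let $\omega_s(j)=(j/N)^s$ with $0<s\le1$. If $\mathcal R(\hat f,\omega_s)\le AT^{-s/(2s+1)}$, then*

$$\mathcal R(\hat f,0)\ge c\,(c/A)^{1/(2s)}\,T^{-s/(2s+1)}.$$

For the rule of Proposition 2.2, the ratio in (i) is at most $C\sqrt{\ln(nN)/\ln n}$. By (ii), an approximate objective that attains the usual rate for Hölder drift retains this slow rate on problems with no drift. This does not contradict [Gui08], whose guarantees require the whole parameter to vary slowly.

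The proof rests on a cycle of preferences, in the manner of Condorcet's paradox. Suppose that two assets were hit by a common shock $k$ dates ago. For $\eta$ of order $k^{-1/2}$, the data cannot tell whether the exposure of the second asset is $1$ or $1-\eta$ times that of the first. In the first case, the choice between the two assets has no drift. In the second case, the choice between the second asset and $1-\eta$ units of the first has no drift.

An adaptive method must therefore keep both of its old preferences. If it minimizes a function, transitivity then forces it to keep its old preference between $1$ and $1-\eta$ units of the first asset. With suitable cash amounts, the shock has reversed that preference.

### 3.2 Plug-in rules on segments

The proof of Theorem 3.1 uses finite feasible sets, some of small diameter. For plug-in rules, simple convex sets of unit diameter suffice.

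Consider the segments joining a cash position $(0,y)$ to a portfolio $(x,0)$ with $x\ge0$ and $\|x\|_1=1$. Zero drift on such a segment means that the returns $x^\top r_t$ are identically distributed. Let $\mathcal R_S(\hat\theta,\omega)$ be defined by (2.1) for $\hat f=f(\cdot,\hat\theta)$, with $X$ restricted to these segments.

We consider estimators of the form $(\hat\rho,I_n)$ in model (M), and $(0,\hat Q)$ with $\hat Q\succeq0$ in model (V). Let $\hat\theta_k$ be the one that averages the last $k$ values of $r_t$ or of $r_tr_t^\top$, respectively.

**Theorem 3.3** *For every such estimator $\hat\theta$ there is a deterministic $k\in\{1,\dots,N\}$ such that, for all profiles $\omega$,*

$$\mathcal R_S(\hat\theta,\omega)\ge c\big(\omega(k)+k^{-1/2}\big)\ge c'\,\mathcal R_S(\hat\theta_k,\omega).$$

In particular, no covariance matrix estimator adapts to the drift of the volatility of every long-only portfolio, even with two assets.

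## 4 Adaptive estimation of the mean

Throughout this section, $r_t\sim\mathcal N(\rho_t,I_n)$ and $\|\rho_t\|_2\le1$. All constants are absolute. For a unit vector $a$, the bias–variance bound of the best window for $a^\top\rho_{N+1}$ is

$$\phi_a=\min_{1\le k\le N}\Big(\max_{1\le j\le k}|a^\top(\rho_{N+1-j}-\rho_{N+1})|+k^{-1/2}\Big).$$

### 4.1 A prescribed family of portfolios

For a nonempty set $\mathcal A$ of unit vectors, define the price of adaptation by

$$\Lambda_N(\mathcal A)=\inf_{\hat\rho}\ \sup_{(\rho_t)}\ \sup_{a\in\mathcal A}\frac{\big(\mathbb E|a^\top(\hat\rho-\rho_{N+1})|^2\big)^{1/2}}{\phi_a}.$$

For a single vector, the order $\sqrt{\ln N}$ is classical [Lep90, BL96]. In general the price is governed by

$$\chi(\mathcal A)=\sup\Big\{\sum_{b\in B}|c_b|\ :\ B\subset\mathcal A\text{ linearly independent},\ \sum_{b\in B}c_bb\in\mathcal A\Big\}.$$

This is an $\ell_1$ version of the circuit imbalance measures of linear programming [VY96, ENV22].

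**Theorem 4.1** *For every fixed $\mathcal A$,*

$$\lim_{N\to\infty}\frac{\Lambda_N(\mathcal A)}{\sqrt{2\ln N}}=\chi(\mathcal A).$$

*The limit is finite if and only if $\mathcal A$ is finite. In that case $\Lambda_N(\mathcal A)\le\chi(\mathcal A)(\sqrt{2\ln N}+C)$ for all $N\ge3$.*

The following algorithm attains the upper bound. Its first step is the intersection rule of [GN97]. Let $\bar r_j$ be the average of the last $j$ observations, and put

$$\lambda_0=\sqrt{2\ln N+4\ln\ln N},\qquad \lambda=\lambda_0+\sqrt2 .$$

1. For each $a\in\mathcal A$, let $\hat k(a)$ be the largest $k\le N$ for which the intervals $[a^\top\bar r_j-\lambda/\sqrt j,\ a^\top\bar r_j+\lambda/\sqrt j]$, $j\le k$, have a common point. Let $\hat\mu(a)$ be the midpoint of their intersection.
2. Scan $\mathcal A$ in decreasing order of $\hat k(a)$. Keep a vector if it is linearly independent of those already kept.
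3. Return the least-norm solution of the equations $b^\top\hat\rho=\hat\mu(b)$, where $b$ ranges over the vectors kept.

### 4.2 Several estimates

Suppose now that $L$ estimates are reported. Each user may select the best one, even with knowledge of $\rho_{N+1}$. The price becomes

$$\Lambda_N^{(L)}=\inf_{\hat\rho^1,\dots,\hat\rho^L}\ \sup_{(\rho_t)}\ \sup_{\|a\|_2=1}\frac{\big(\mathbb E\min_{i\le L}|a^\top(\hat\rho^i-\rho_{N+1})|^2\big)^{1/2}}{\phi_a}.$$

**Theorem 4.2** *For all $n\ge2$ and $N,L\ge1$,*

$$\frac{N^{1/(2L+2)}}{384L^3}\le\Lambda_N^{(L)}\le3N^{1/(2L+2)}.$$

*The upper bound is attained by the fixed windows of lengths $\lceil N^{l/(L+1)}\rceil$, $1\le l\le L$.*

A polylogarithmic price thus requires a number of estimates of order at least $\ln N/\ln\ln N$, already in dimension two.

### 4.3 Accuracy on average over time

Finally, let $\hat\rho_t$ be a forecast based on $r_1,\dots,r_{t-1}$, and define

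$$\Gamma_N(n)=\inf_{(\hat\rho_t)}\ \sup\ \sum_{t\in I}\mathbb E|a^\top(\hat\rho_t-\rho_t)|^2 .$$

The supremum is over sequences $(\rho_t)$, unit vectors $a$, and intervals $I\subset\{1,\dots,N\}$ on which $a^\top\rho_t$ is constant.

**Theorem 4.3** *Let $\bar n=\min(n,\sqrt N)$. For all $n\ge2$ and $N\ge1$,*

$$c\,\bar n\ln\frac{eN}{\bar n^2}\le\Gamma_N(n)\le C\,\bar n\ln\frac{eN}{\bar n^2}.$$

*For $n\ge\sqrt N$, the fixed window of length $\lceil\sqrt N\rceil$ attains the upper bound. For $1\le n\le\sqrt N$, there is one forecast such that, for every $(\rho_t)$, every unit vector $a$ and every interval $I$,*

$$\sum_{t\in I}\mathbb E|a^\top(\hat\rho_t-\rho_t)|^2\le\min_{|\mu|\le1}\sum_{t\in I}(a^\top\rho_t-\mu)^2+Cn\ln\frac{eN}{n^2}. \tag{4.1}$$

The forecast in (4.1) adapts the method of [CV09], in which each expert judges the learner by its own loss function. We make no claim about its computational cost.

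## 5 Application in finance

Suppose that one vector of expected returns is supplied to several portfolio managers. In the model of Section 4, separate estimates have the asymptotic price $\sqrt{2\ln N}$. Requiring them to come from one vector, as in forecast reconciliation [HAAS11], multiplies this price by exactly $\chi(\mathcal A)$. Write $e_1,\dots,e_n$ for the coordinate vectors.

| Portfolios to be served | $\chi(\mathcal A)$ |
|---|---|
| Any linearly independent family | $1$ |
| All spreads $(e_i-e_j)/\sqrt2$, $i<j$ | $n-1$ |
| The $n$ assets and the index $n^{-1/2}\sum_ie_i$ | $n-1+\sqrt n$ |
| $e_1$, $e_2$ and $e_1\cos\psi+e_2\sin\psi$, with $0<\psi\le\pi/4$ | $\cot(\psi/2)$ |

For spreads, independent families are forests, and each representation is a signed sum along a path. In each of the last two cases there is a single linear relation. The value of $\chi$ is obtained by solving it for the vector with the smallest coefficient.

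Thus one added index, or one fund close to an existing asset, can greatly increase the price. These values concern the limit $N\to\infty$ with $\mathcal A$ fixed. At finite $N$, the price never exceeds $3N^{1/4}$, by Theorem 4.2.

Averaging over many dates does not remove the difficulty in a large market. A manager who forecasts only his own portfolio incurs a total squared error of at most $C\ln(eN)$ on an interval of homogeneity, by (4.1) with $n=1$. With $n\ge\sqrt N$ assets, the best common forecast has worst-case error of order $\sqrt N$.

## 6 Concluding remarks

Under drift, separating estimation from optimization has a polynomial cost. In models (M) and (V), a method that keeps this separation has no better worst-case guarantees, in terms of the drift of the problem, than a fixed window. Using the feasible set in the homogeneity test reduces the cost to a logarithm.

These are worst-case statements, and they do not say how often the difficult configurations occur in market data. For convex feasible sets we have treated only the plug-in rules of Section 3.2. The exact trade-off for general convex approximate objectives on convex sets remains open.

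## A Appendix

We refer to the date $N+1-j$ as *lag* $j$. Total variation distance is denoted by $\mathrm{TV}$, and Kullback–Leibler divergence by $\mathrm{KL}$.

**Proof of Propositions 2.1 and 2.2:** Comparing a minimizer of $\hat f_k$ with a minimizer of $f_{N+1}$ gives

$$\frac{\epsilon(\hat f_k,X)}{d(X)}\le|\hat f_k-f_{N+1}|_X\le\Delta_X(k)+W_k,\qquad W_k=|\hat f_k-\mathbb E\hat f_k|_X. \tag{A.1}$$

We claim that for $s>0$,

$$\mathbb Ee^{skW_k}\le2n\,e^{K^2s^2k/2}. \tag{A.2}$$

In model (M), this follows from $kW_k\le\|\sum_t(r_t-\rho_t)\|_\infty$, where the sum is over the window.

In model (V), put $\kappa'=\kappa\sqrt{\pi/2}$ and fix $(x_0,y_0)\in X$. Let $\sigma_t$ be independent random signs, and set

$$S=\sup_{(x,y)\in X}\sum_t\sigma_t\big(|x^\top r_t|-|x_0^\top r_t|\big).$$

Symmetrization and the Cauchy–Schwarz inequality give $\mathbb Ee^{skW_k}\le\mathbb Ee^{4s\kappa'S/d(X)}$. The contraction inequality [LT91, (4.20)] states that

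$$\mathbb EG\Big(\sup_{v\in V}\sum_t\sigma_t\varphi_t(v_t)\Big)\le\mathbb EG\Big(\sup_{v\in V}\sum_t\sigma_tv_t\Big)$$

for bounded $V$, convex increasing $G$, and $1$-Lipschitz functions $\varphi_t$ vanishing at zero. Apply it conditionally on the returns, with $v_t=(x-x_0)^\top r_t$. This gives the bound $\mathbb E\exp(4s\kappa'\|\sum_t\sigma_tr_t\|_\infty)$. The coordinates of the last sum are centered Gaussian with variance at most $k$, which proves (A.2).

Jensen's inequality now gives $\mathbb EW_k\le K\sqrt{2\ln(2n)/k}$, and Proposition 2.1 follows.

By (A.2), the event $E=\{W_k\le\tau_k\text{ for all }k\le N\}$ has probability at least $1-N^{-2}$. Let $k^*$ be the largest $k$ with $\Delta_X(k)\le\tau_k$, or $k^*=1$ if there is none. On $E$, (A.1) shows that $\hat k=\hat k(X)\ge k^*$. Hence

$$|\hat f_{\hat k}-f_{N+1}|_X\le5\tau_{k^*}+\Delta_X(k^*)\le6\tau_{k^*}+\Delta_X(1).$$

For $k\le k^*$ we have $\tau_k\ge\tau_{k^*}$. For $k>k^*$ we have $\Delta_X(k)>\tau_{k^*+1}\ge\tau_{k^*}/\sqrt2$. The last display is therefore at most $C\min_k(\Delta_X(k)+\tau_k)$.

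Outside $E$, use $|\hat f_{\hat k}-f_{N+1}|_X\le4\tau_1+W_1+\Delta_X(1)$. Since (A.2) gives $\mathbb EW_1^2\le C\tau_1^2$, this event contributes at most $C\tau_1/N+\Delta_X(1)$ to the expectation. This proves Proposition 2.2. □

Theorems 3.1 and 3.3 share the following reduction.

**Lemma A.1** *Let $1/2\le\ell\le N$ and $\nu_k=\sqrt{\ell/k}$. Let $R$ be a function on profiles with $R(\omega)\ge R(0)$. Suppose that for some $c_0>0$:*

*(a) $R(0)\ge c_0\nu_N$;*

*(b) whenever $\ell\le k\le N$ and $\omega(k)\ge\nu_k$, either $R(0)\ge c_0\nu_k$ or $R(\omega)\ge c_0\omega(k)$.*

*Then there is $k\le N$ such that $R(\omega)\ge\frac{c_0}3(\omega(k)+\nu_k)$ for all $\omega$.*

**Proof:** If $R(0)\ge c_0\nu_k$ for $k=\lceil\ell\rceil$, this $k$ works, because $\omega(k)\le1\le\sqrt2\,\nu_k$.

Otherwise, take the largest $k\le N$ with $R(0)<c_0\nu_k$. By (a), $k<N$, so $R(0)\ge c_0\nu_{k+1}\ge c_0\nu_k/\sqrt2$. This gives the result when $\omega(k)<\nu_k$. When $\omega(k)\ge\nu_k$, condition (b) gives $R(\omega)\ge c_0\omega(k)$, which also suffices. □

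To verify (b), we will use

$$h=\omega(k),\qquad \eta=\nu_k/h\le1,\qquad g_0=h,\qquad g_j=(h-\omega(j))_+\quad(1\le j\le N). \tag{A.3}$$

These numbers satisfy

$$0\le g_j\le1,\qquad |g_j-g_0|\le\omega(j),\qquad \eta^2\sum_{j=1}^Ng_j^2\le\ell. \tag{A.4}$$

**Proof of Theorem 3.1:** We apply Lemma A.1 to $R=\mathcal R(\hat f,\cdot)$, with $\ell=\ln n$.

*Step 1: a submodel.* Put $\alpha=1/(16\max(1,\kappa))$. Let the assets be independent, and give asset $i$ a time-dependent parameter $u_i\in[0,1]$. Its return has law $\mathcal N(-\alpha u_i,1)$ in model (M), and $\mathcal N(0,(\frac12+\alpha u_i)^2)$ in model (V).

The cost of $s\ge0$ units of asset $i$ is $\gamma su_i$ plus a constant, which can be set freely by choosing the cash amount. Here $\gamma=\alpha$ in (M) and $\gamma=\kappa\alpha$ in (V), so $\gamma\le1$.

Let $p_u$ be the density of one return. For $u'\le u$,

$$\int p_{u'}^2/p_u\le e^{(u-u')^2/4}. \tag{A.5}$$

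Indeed, in (M) the integral equals $e^{\alpha^2(u-u')^2}$. In (V) it equals $(1-(1-w)^2)^{-1/2}$, where $w\le1$ is the ratio of the variances. There $1-w\le4\alpha(u-u')\le(u-u')/2$, and we use $(1-v)^{-1/2}\le e^v$ for $0\le v\le1/4$.

*Step 2: hypotheses.* Use the notation (A.3). Under $P$, let all assets have parameter $g_j$ at lag $j$. For $2\le i\le n$, define $P_i$ in the same way, except that asset $i$ has parameter $(1-\eta)g_j$. Let $\bar P$ be the average of $P_2,\dots,P_n$.

Under $P$, the ratios $dP_i/dP$ are independent with mean one. By (A.4) and (A.5), their second moments are at most $n^{1/4}$. Therefore

$$\mathrm{TV}(P,\bar P)\le\frac12\Big(\frac{n^{1/4}-1}{n-1}\Big)^{1/2}\le\frac14. \tag{A.6}$$

*Step 3: feasible sets.* Put $\delta=\nu_k/3=\eta h/3$. Let $z_0$ have risky part $(1-\eta)e_1$, and let $z_i$ have risky part $e_i$ for $1\le i\le n$. Choose the cash amounts so that the costs are

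$$f(z_1)=\gamma u_1,\qquad f(z_i)=\gamma(u_i+\delta)\ \ (i\ge2),\qquad f(z_0)=\gamma\big((1-\eta)u_1+2\delta\big).$$

We obtain the following problems.

- Under $P$, the set $X_1=\{z_1,\dots,z_n\}$ has zero drift and $d(X_1)=2$. The point $z_1$ is better than all the others by $\gamma\delta$.
- Under $P_i$, $i\ge2$, the set $X_i=\{z_0,z_i\}$ has zero drift and $d(X_i)\le2$. The point $z_i$ is better by $\gamma\delta$.
- Under $P$, the set $X_0=\{z_0,z_1\}$ has $d(X_0)=\eta$, and its drift is at most $\omega$ by (A.4). At date $N+1$, the point $z_0$ is better by $\gamma(\eta h-2\delta)=\gamma\delta$.

The accuracy in these problems is $\gamma\delta$ on the respective events

$$E_1=\Big\{\min_{i\ge2}\hat f(z_i)\le\hat f(z_1)\Big\},\qquad E_i=\{\hat f(z_0)\le\hat f(z_i)\},\qquad E_0=\{\hat f(z_1)\le\hat f(z_0)\}.$$

*Step 4: the cycle.* For each $i\ge2$, at least one of $E_0,E_1,E_i$ occurs. Otherwise we would have

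$$\hat f(z_1)<\hat f(z_i)<\hat f(z_0)<\hat f(z_1).$$

Thus $P_i(E_0\cup E_1)+P_i(E_i)\ge1$. Averaging over $i$ and applying (A.6) gives

$$P(E_0)+P(E_1)+\max_{i\ge2}P_i(E_i)\ge\frac34 .$$

If the second or third term is at least $1/4$, then $R(0)\ge\gamma\delta/8=\gamma\nu_k/24$. Otherwise the first term is at least $1/4$, and $R(\omega)\ge\gamma\delta/(4\eta)=\gamma h/12$. This proves (b) with $c_0=\gamma/24$.

*Step 5: condition (a).* Repeat Step 2 with $\eta=1$ and $g_j=\nu_N$ for all $j\ge0$. Then (A.6) still holds, and every hypothesis is stationary. Use $X_1$ with $\delta=\nu_N/2$. Under $P$, the point $z_1$ is best by $\gamma\delta$. Under each $P_i$, it is suboptimal by $\gamma\delta$.

Since $P(E_1)+\bar P(E_1^c)\ge3/4$, we get $R(0)\ge\frac38\cdot\frac{\gamma\delta}2\ge\gamma\nu_N/24$.

Lemma A.1 gives the first inequality of (3.1), and Proposition 2.1 gives the second. □

**Proof of Corollary 3.2:** Let $k$ be given by Theorem 3.1, and put $k_1=\sqrt{N\ln n}$. If $k\le2k_1$, the profile $\omega=0$ gives a ratio of at least $c\sqrt{N/k}$. Otherwise $k\ge2$, and the profile $\omega(j)=1(j\ge k)$ has $\phi(\omega)\le\sqrt{2\ln n/k}$ and $\mathcal R(\hat f,\omega)\ge c$. In both cases the ratio is at least $c'T^{1/4}$.

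For the upper bound, take $k=\lceil k_1\rceil$ and use Proposition 2.1. If the minimum defining $\phi(\omega)$ is attained at an index at least $k$, then $\omega(k)\le\phi(\omega)$ and $\sqrt{\ln n/k}\le T^{1/4}\phi(\omega)$. Otherwise $\phi(\omega)\ge T^{-1/4}$, while $\mathcal R(\hat f_k,\omega)\le C$.

For (ii), apply (3.1) to $\omega_s$ to obtain $k/N\le(A/c)^{1/s}T^{-1/(2s+1)}$. Then apply (3.1) to $\omega=0$. □

**Proof of Theorem 3.3:** Write $H=f((x,0),\theta_{N+1})$ and $\hat H=f((x,0),\hat\theta)$. Both objectives are affine on each segment, so the accuracy is at most $|\hat H-H|$.

For $\hat\theta_k$ in model (M), the expectation of this error is at most $\omega(k)+k^{-1/2}$. In model (V), let $\hat q$ be the window average of $(x^\top r_t)^2$, and let $\bar q=\mathbb E\hat q$. Then $|\kappa\sqrt{\bar q}-H|\le\omega(k)$ and $\operatorname{Var}\hat q\le2\bar q/k$. Hence $\mathbb E|\sqrt{\hat q}-\sqrt{\bar q}|\le\sqrt{2/k}$. This proves the second inequality.

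For the first inequality we apply Lemma A.1 with $\ell=1$. Given $s>0$, the choice $y=-H-s$ yields accuracy $s$ on the event $\{\hat H\ge H+s\}$. The choice $y=-H+s$ does the same on $\{\hat H\le H-s\}$. It is therefore enough to exhibit one-sided estimation errors.

Keep $\alpha$ from the proof of Theorem 3.1, and use (A.3). Assets $3,\dots,n$ are independent standard Gaussian variables and are omitted from the notation. For $|\beta|\le1$, define $P_\beta$ by taking, at lag $j$,

$$\rho=-\alpha g_j\begin{pmatrix}1-\beta\\-1-\beta\end{pmatrix}\ \text{ in (M)},\qquad Q=\frac12I_2+\alpha g_j\begin{pmatrix}1-\beta&-\beta\\-\beta&-1-\beta\end{pmatrix}\ \text{ in (V)}.$$

The eigenvalues of $Q$ lie in $[1/4,3/4]$.

Lag $j$ contributes at most $\beta^2g_j^2/8$ to $\mathrm{KL}(P_\beta\|P_0)$. This is immediate in (M). In (V) the two covariance matrices differ by a matrix of rank at most one. The contribution is then $\frac12(\mu-\ln(1+\mu))\le\mu^2/2$ for some $\mu$ with $|\mu|\le8\alpha|\beta|g_j\le|\beta|g_j/2$. By (A.4) and Pinsker's inequality, $\mathrm{TV}(P_{\pm\eta},P_0)\le1/4$.

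For $|v|\le1$, let $x(v)=\frac12(1+v,1-v)^\top$. Put $q(v)=-x(v)^\top\rho$ in (M), and $q(v)=x(v)^\top Qx(v)$ in (V). Under $P_\beta$, at lag $j$,

$$q(v)=q^0(v)+\alpha g_j(v-\beta),$$

where $q^0$ is a fixed polynomial of degree at most two.

In (V) we have $q(v)\in[1/8,3/4]$. Consequently, in both models a one-sided error of at least $s\le1/4$ in $q(v)$ gives a one-sided error of at least $\min(1,\kappa/2)s$ in $H$. Under $P_\beta$, the portfolio $x(\beta)$ has zero drift. Under $P_0$, the portfolios $x(\pm1)$ have drift at most $\sqrt2\max(1,\kappa)\alpha\,\omega\le\omega$.

Let $\hat q(v)$ be computed from $\hat\theta$, and put $p=\hat q-q^0$. This polynomial has degree at most two, so

$$p(\eta)-p(-\eta)=\eta\,\big(p(1)-p(-1)\big).$$

At least one of the following events must therefore occur:

$$p(\eta)\ge\frac{\alpha\eta h}2,\qquad p(-\eta)\le-\frac{\alpha\eta h}2,\qquad p(1)\le\frac{\alpha h}2,\qquad p(-1)\ge-\frac{\alpha h}2 .$$

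Their probabilities under $P_\eta,P_{-\eta},P_0,P_0$, respectively, sum to at least $1/2$. One of these probabilities is thus at least $1/8$. The first two events are errors of size $\alpha\nu_k/2$ with zero drift. The last two are errors of size $\alpha h/2$ with drift at most $\omega$. This proves (b).

For (a), take $g_j=1$ for all $j\ge0$, and compare $\beta=0$ with $\beta=N^{-1/2}$. These stationary hypotheses are at total variation distance at most $1/4$, and their values of $q(0)$ differ by $\alpha/\sqrt N$. Under one of them, a one-sided error of at least half this amount has probability at least $3/8$. □

**Proof of Theorem 4.1:** *Upper bound.* Let $\mathcal A$ be finite and write $\chi=\chi(\mathcal A)$. Each $a\in\mathcal A$ is a combination of retained vectors $b$ with $\hat k(b)\ge\hat k(a)$. For these vectors, $|b^\top(\hat\rho-\bar r_j)|\le\lambda/\sqrt j$ when $j\le\hat k(a)$. Hence

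$$|a^\top(\hat\rho-\bar r_j)|\le\chi\lambda/\sqrt j\qquad\text{for all }j\le\hat k(a). \tag{A.7}$$

Fix $a$ and put $k=\lceil\phi_a^{-2}\rceil$. This integer does not exceed any minimizer in the definition of $\phi_a$. For $j\le k$ we can therefore write

$$a^\top(\bar r_j-\rho_{N+1})=\beta_j+Z_j/\sqrt j,\qquad |\beta_j|\le\phi_a,\qquad Z_j\sim\mathcal N(0,1).$$

If $k\ge2$, then $\phi_a\le\sqrt{2/k}$. In that case the $j$th interval contains $a^\top\rho_{N+1}$ whenever $|Z_j|\le\lambda_0$.

Let $i$ be the first index in $\{1,\dots,k\}$ with $|Z_i|>\lambda_0$, and let $i=k+1$ if there is none. Then $\hat k(a)\ge\max(1,i-1)$. By (A.7), the error $|a^\top(\hat\rho-\rho_{N+1})|$ is at most

$$\begin{cases}\phi_a(\chi\lambda+|Z_k|+1)&\text{if }i=k+1,\\ 2\chi\lambda/\sqrt{i-1}&\text{if }2\le i\le k,\\ \chi\lambda+|Z_1|+2&\text{if }i=1.\end{cases}$$

The first bound has $L_2$ norm at most $\phi_a(\chi\lambda+2)$. Each value $i\le k$ has probability at most $p=e^{-\lambda_0^2/2}=1/(N\ln^2N)$. Also $\mathbb E[Z_1^2\,1(i=1)]\le(\lambda_0^2+2)p$. The last two cases thus contribute at most

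$$C\chi^2\lambda^2p\ln N\le C'\chi^2/N\le C'\chi^2\phi_a^2$$

to the second moment. Since $\lambda\le\sqrt{2\ln N}+C$, the upper bound follows.

*Lower bound.* We apply the change of measure behind [Lep90, BL96] to every member of a linear relation. Let $a=\sum_{b\in B}c_bb$ be as in the definition of $\chi$, with all $c_b\ne0$, and put $\chi_0=\sum_b|c_b|$. Choose $w$ with $b^\top w=\operatorname{sign}c_b$ for all $b\in B$. Fix $0<\varepsilon<1$, and set

$$m=\lceil\ln^2N\rceil,\qquad s=\sqrt{2(1-\varepsilon)\ln N}.$$

Under $P$, let the mean be $sw/\sqrt m$ at lags $0,\dots,m$, and zero at the other lags. Define $P_b$ by replacing $w$ with $w-(b^\top w)b$. For large $N$, all these means lie in the unit ball.

Consider estimators whose worst-case ratio is $O(\sqrt{\ln N})$ along a subsequence. If none exist, there is nothing to prove. Under $P_b$ we have $b^\top\rho_t=0$ for all $t$, so $\phi_b=N^{-1/2}$. The event $E_b=\{|b^\top\hat\rho|>m^{-1/2}\}$ therefore satisfies $P_b(E_b)=O(m\ln N/N)$.

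Under $P$, the variable $\ln(dP/dP_b)$ has law $\mathcal N(s^2/2,s^2)$. It follows that

$$P(E_b)\le N^{1-\varepsilon/2}P_b(E_b)+P\big(dP/dP_b>N^{1-\varepsilon/2}\big)\longrightarrow0 .$$

Thus $|a^\top\hat\rho|\le\chi_0/\sqrt m$ with $P$-probability tending to one. But under $P$ we have $a^\top\rho_{N+1}=\chi_0s/\sqrt m$ and $\phi_a\le m^{-1/2}$. The ratio is therefore at least $(1-o(1))\chi_0s$. Let $\varepsilon\to0$ and take the supremum over the linear relations.

*Finiteness.* A finite family clearly has finite $\chi$. An infinite family contains linearly independent vectors $a,a'$ that are arbitrarily close. Complete them to a basis $B\subset\mathcal A$ of $V=\operatorname{span}\mathcal A$. Let $w\in V$ satisfy $a^\top w=1$ and be orthogonal to the other members of $B$. Then

$$\|w\|_2\ge1/\|a-a'\|_2,\qquad \sup_{b\in\mathcal A}|b^\top w|\le\chi(\mathcal A).$$

As a function of $w$, this supremum is a fixed norm on $V$. Hence $\chi(\mathcal A)=\infty$. □

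**Proof of Theorem 4.2:** Put $q=N^{1/(L+1)}$.

*Upper bound.* Let $k^*$ attain the minimum defining $\phi_a$. If $k^*<q$, then $\phi_a\ge q^{-1/2}$, while every window has root mean squared error at most $3$. Otherwise, one of the listed lengths lies in $[k^*/q,k^*]$. The error of that window is at most $\sqrt q\,\phi_a$.

*Lower bound.* We use the first two coordinates and set the others to zero. Put $m_0=0$, and for $1\le l\le L+1$ let

$$m_l=\lfloor q^l\rfloor,\qquad \eta_l=q^{-(l-1)/2},\qquad \mu_l=\frac l{2(L+1)} .$$

Define $v_0=\mu_1$, and $v_j=\mu_l$ for $m_{l-1}<j\le m_l$. Under $P$, the mean at lag $j$ is $(0,v_j)$. For $0\le\beta\le\eta_l$, define $P_{l,\beta}$ by changing the first coordinate to $\beta(v_j-\mu_l)$ at lags $0,\dots,m_l$. All these means lie in the unit ball. At most $m_{l-1}$ observations are affected, so

$$\mathbb E_{l,\beta}(dP/dP_{l,\beta})^2\le\exp(m_{l-1}\eta_l^2/4)\le e^{1/4}.$$

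Under $P_{l,\beta}$, the scalar product of $(1,-\beta)$ with the mean equals $-\beta\mu_l$ at all lags up to $m_l$. Write $(\hat u_i,\hat v_i)$ for the reported estimates and $\Lambda$ for their worst-case ratio. Put

$$D_l(\beta)=\min_{i\le L}|\hat u_i-\beta(\hat v_i-\mu_l)|.$$

The Cauchy–Schwarz inequality and $m_l\ge q^l/2$ give

$$\mathbb E_PD_l(\beta)\le e^{1/8}\sqrt2\,\Lambda\,m_l^{-1/2}\le3\Lambda\eta_l/\sqrt q. \tag{A.8}$$

There are $L+1$ values $\mu_l$ and only $L$ estimates. For every outcome, some $l$ therefore satisfies $|\hat v_i-\mu_l|\ge\delta:=1/(4(L+1))$ for all $i$. For this $l$, the set of $\beta$ with $D_l(\beta)\le\delta\eta_l/(4L)$ has length at most $\eta_l/2$. Consequently, for every outcome,

$$\sum_{l=1}^{L+1}\frac1{\eta_l^2}\int_0^{\eta_l}D_l(\beta)\,d\beta\ge\frac\delta{8L}.$$

Taking expectations and using (A.8) gives $\Lambda\ge\sqrt q/(96L(L+1)^2)\ge\sqrt q/(384L^3)$. □

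**Proof of Theorem 4.3:** *Upper bound for $n\ge\sqrt N$.* Use the average of the last $k=\lceil\sqrt N\rceil$ observations, and forecast zero until $k$ observations are available. Each of the first $k$ dates of $I$ contributes at most $5$. Each later date contributes $1/k$. The total is at most $C\sqrt N$.

*Proof of (4.1).* Let $\pi$ be the uniform product distribution on triples $(w,\mu,J)$, where $\|w\|_2\le2$, $|\mu|\le2$, and $J$ is a nonempty subinterval of $\{1,\dots,N\}$. Put $\eta=1/72$ and define recursively

$$W_t=\exp\Big(\eta\sum_{s\in J,\ s<t}\big[(w^\top\hat\rho_s-w^\top r_s)^2-(\mu-w^\top r_s)^2\big]\Big),$$

$$\hat\rho_t=\operatorname*{argmin}_{\|\rho\|_2\le1}\int1(t\in J)\,W_t\,(w^\top\rho-\mu)^2\,d\pi .$$

Let $D=w^\top\hat\rho_t-\mu$ and $U=w^\top(\hat\rho_t-\rho_t)$, so that $|D|,|U|\le4$. For $t\in J$, the Gaussian moment generating function gives

$$\mathbb E[W_{t+1}/W_t\mid r_1,\dots,r_{t-1}]\le\exp(2\eta DU-\eta D^2+8\eta^2D^2)\le1+2\eta DU.$$

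The last step uses $\eta-8\eta^2=64\eta^2$ and $e^{v-v^2}\le1+v$ for $v\ge-1/2$.

The optimality condition for $\hat\rho_t$ gives $\int1(t\in J)W_tDU\,d\pi\le0$. Hence $\mathbb E\int W_{N+1}\,d\pi\le1$. By Jensen's inequality, every deterministic distribution $\pi'\ll\pi$ satisfies

$$\mathbb E\int\ln W_{N+1}\,d\pi'\le\mathrm{KL}(\pi'\|\pi). \tag{A.9}$$

Fix $a$, $I$ and $|\mu_0|\le1$, and put $\delta=n/\sqrt N\le1$. Under $\pi'$, let $J=I$ and let $w$ be uniform in the ball of radius $\delta$ around $a$. Let $\mu$ be independent of $w$ and uniform within distance $N^{-1/2}$ of $\mu_0$. Then

$$\mathrm{KL}(\pi'\|\pi)\le n\ln(2/\delta)+\ln(2\sqrt N)+2\ln N\le Cn\ln(eN/n^2).$$

The covariance matrix of $w$ is at most $\delta^2I_n/n$. The left side of (A.9) is therefore at least

$$\eta\sum_{t\in I}\Big[\mathbb E|a^\top(\hat\rho_t-\rho_t)|^2-(\mu_0-a^\top\rho_t)^2-\frac{\delta^2}n-\frac1N\Big].$$

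Since $N\delta^2/n=n$, this proves (4.1) and the remaining upper bound.

*Lower bound.* Let $\Gamma<\infty$ be the worst-case error of a forecast. The first date alone gives $\Gamma\ge1$, so we may assume $N\ge121$. Put

$$p=\min\big(n-1,\lfloor\sqrt N/11\rfloor\big),\qquad m=\lfloor N/p\rfloor .$$

Then $\bar n/22\le p\le\bar n$. Split the first $pm$ dates into $p$ blocks of length $m$. On block $i$, set $\rho_t=(e_i+\beta_ie_n)/2$, and set $\rho_t=0$ after the last block.

Draw the $\beta_i$ independently with density $\sqrt p\cos^2(\pi\sqrt p\,\beta/2)$ on $[-p^{-1/2},p^{-1/2}]$. This density has Fisher information $\pi^2p$. Expectations below include this randomization.

The vector $w=e_n-\sum_{i\le p}\beta_ie_i$ satisfies $\|w\|_2^2\le2$ and $w^\top\rho_t=0$ for all $t$. Thus

$$\sum_{t=1}^N\mathbb E(w^\top\hat\rho_t)^2\le2\Gamma. \tag{A.10}$$

We now use the integration by parts behind the van Trees inequality [GL95]. Let $t$ be the $j$th date of block $i$. Let $S$ be the derivative in $\beta_i$ of the logarithm of the joint density of $(\beta,r_1,\dots,r_{t-1})$. Then

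$$\mathbb ES^2=\frac{j-1}4+\pi^2p\le\frac{j+40p}4,\qquad \mathbb E[S\,w^\top\hat\rho_t]=\mathbb E\hat\rho_t(i).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E(w^\top\hat\rho_t)^2\ge\frac{4(\mathbb E\hat\rho_t(i))^2}{j+40p}.$$

On block $i$ the coordinate $\rho_t(i)$ is constant and equal to $1/2$. At most $16\Gamma$ dates of this block can therefore have $\mathbb E\hat\rho_t(i)<1/4$. Substituting into (A.10) gives

$$2\Gamma\ge\frac p4\sum_{16\Gamma<j\le m}\frac1{j+40p}\ge\frac p4\ln\frac{N/p}{16\Gamma+41p}.$$

With $G=\Gamma/p$, this implies $N/p^2\le(16G+41)e^{8G}\le41e^{9G}$. Since $N/(41p^2)\ge e$, we conclude that

$$\Gamma\ge\frac p9\ln\frac N{41p^2}\ge c\,\bar n\ln\frac{eN}{\bar n^2}.\qquad\square$$

## References

[BL96] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535, 1996.

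[BR03] P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31(4):1033–1053, 2003.

[CV09] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.

[ELZZ23] A. N. Elmachtoub, H. Lam, H. Zhang and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. Preprint, 2023.

[ENV22] F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press, 2022.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[GN97] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6(2):135–170, 1997.

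[Gui08] V. Guigues. Mean and covariance matrix adaptive estimation for a weakly stationary process. Application in stochastic optimization. *Statistics & Decisions*, 26:109–143, 2008.

[HAAS11] R. J. Hyndman, R. A. Ahmed, G. Athanasopoulos and H. L. Shang. Optimal combination forecasts for hierarchical time series. *Computational Statistics & Data Analysis*, 55(9):2579–2589, 2011.

[HHL26] L. J. Hong, W. Huang and X. Li. Contextual decision making: predictive or generative. arXiv:2610.32584, 2026.

[HW23] C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023 (revised 2025).

[KPST23] R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: forecasting for an unknown agent. In *Conference on Learning Theory*, 2023.

[Lep90] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35(3):454–466, 1990.

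[LLW26] Y. Li, C. Lyu and R. Wang. Adaptive window selection for financial risk forecasting. arXiv:2603.01157, 2026.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mat22] T. Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840, 2022.

[MS04] D. Mercurio and V. Spokoiny. Statistical inference for time-inhomogeneous volatility models. *Annals of Statistics*, 32(2):577–602, 2004.

[MU23] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. In *Advances in Neural Information Processing Systems 36*, 2023.

[VY96] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.
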